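# Minimum Wheel-Travel and Minimum-Time Motions of a Four-Wheel Independently Driven and Steered Robot: Exact Synthesis for Two Kinematic Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—** This paper determines how little the wheels of a four-wheel steered robot must roll to move it between two poses in the obstacle-free plane. The robot is described by the symmetric kinematic model of Ćaran et al., which has one wheel speed and two steering angles. For unrestricted steering angles, the minimum wheel travel is the maximum of a concave function on the unit disc, given by an elliptic integral. For each prescribed heading change, the optimal path is unique and is generated by an explicit steering law. Over a long distance $D$, a fixed nonzero turn costs extra travel of order $(\ln D)^2/D$ if it includes a heading perpendicular to the displacement, and of order $1/D$ otherwise. Both leading constants are found. The same method solves the minimum-time problem for the slip-free robot with four independent, speed-limited and instantaneously steered wheels. It also gives the sharp worst-case factor by which the symmetric model is slower.

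***Note to Practitioners*—** A tracking controller needs a reference, and the choice of reference affects cycle time and wheel wear. Here the best reference for the symmetric model is computed from two numbers, found by a concave maximization. No search over path types is needed. For the platform of Ćaran et al., a half-turn over about half a metre needs 22% less wheel travel than turning in place and then translating. The results concern kinematic models in free space. Acceleration limits are not included, and no experiments are reported.

***Index Terms*—** four-wheel steering, optimal synthesis, minimum wheel rotation, time-optimal control, convex duality.

## I. Introduction

### A. Motivation

Ćaran, Milić, Švaco and Jerbić [1] designed a tracking controller for a wall-climbing robot with four driven and steered wheels. In their symmetric model, all wheels share one speed, each axle has one steering angle, and the common wheel spin angle $\varphi$ is a generalized coordinate. The reference pose is taken as given.

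This model can translate in any direction and turn in place, but it cannot turn while moving exactly sideways. The cost of a turn therefore depends on how it is combined with translation. This raises the question studied here: *what is the least total variation of $\varphi$ needed to reach a given pose, and which motion attains it?*

### B. Related Work

Optimal paths are known for the steered cars of Dubins [2] and Reeds and Shepp [3]. For the differential drive, minimum time was treated in [4] and minimum wheel rotation in [5], from which the present criterion is taken. The three-wheeled omnidirectional robot was solved in [6], [7], and finite sets of body-fixed rotations and translations were treated in [8]. These solutions select among families of paths made of constant-velocity pieces. The sub-Riemannian problem on the group of planar motions was solved by elliptic functions in [9], with lateral motion excluded. Recent studies of acceleration limits [10], [11] concern cars and differential drives.

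For two steerable axles, Mauder [12] combined necessary conditions with numerical optimization, using a different kinematic model. Bao et al. [13] plan four-wheel-steering motions by searching over Ackermann, lateral and parallel modes, with adapted Reeds–Shepp curves as connections.

The closest exact results concern a moving rod. Icking et al. [14] minimize the mean path length of its endpoints, obtaining lower bounds from Cauchy's formula. Chen and Ierardi [15] minimize time when no point of the rod may exceed a given speed. Their problem is the zero-track-width case of the one in Section III-D.

An exact synthesis does not appear to be available for either four-wheel model considered here. The proofs use two established ideas: a constant multiplier for the displacement, as in [4], [8], and verification of optimality by a separated solution of the Hamilton–Jacobi equation. For these two robots, the separated solutions exist at every heading and are concave in the multiplier, which makes a global solution possible.

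### C. Contributions

The following results are proved for the obstacle-free plane and unrestricted steering angles.

- For the symmetric model, the minimum wheel travel and all optimal paths are determined for every pair of poses. An identity gives the excess travel of any other motion with the same endpoints and heading change.
- The cost of a fixed turn over a long distance is found with its exact leading constant. The same asymptotics hold for minimum time under any positive steering-rate limit, provided that the initial and final steering angles are free.
- For the slip-free model with instantaneous steering, the minimum time is determined and is attained with at most five arcs. Under the same wheel-speed limit and instantaneous steering, the symmetric model is slower by a factor of at most $\sqrt{a^2+b^2}/a$, where $2a$ is the wheelbase and $2b$ the track width. This factor is sharp.

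Section II presents the model and a family of steering laws. Section III contains the optimal synthesis. Section IV evaluates it for the platform of [1], and Section V concludes.

## II. Mathematical Model and Properties

### A. Kinematics

The wheels are located at $(\pm a,\pm b)$ in the body frame, with $a,b>0$. Put $\rho=\sqrt{a^2+b^2}$. The yaw coefficient of [1] is $A=a/(2\rho^2)$. Until Section IV, lengths are measured in units of
$$\ell=\frac1{2A}=\frac{\rho^2}{a},$$
and time is scaled so that the wheel-speed limit, when imposed, equals one.

Let $\mathbf e(\psi)=(\cos\psi,\sin\psi)^{\mathrm T}$. The position $\mathbf x\in\mathbb R^2$ and heading $\theta\in\mathbb R$ satisfy [1, (1)–(5)]
$$
\dot{\mathbf x}=\frac v2\big[\mathbf e(\theta+\delta_f)+\mathbf e(\theta+\delta_r)\big],\qquad
\dot\theta=\frac v2(\sin\delta_f-\sin\delta_r). \tag{1}
$$
Here $\delta_f,\delta_r$ are the steering angles, $v=r\dot\varphi$ is the wheel speed, and $r$ is the wheel radius. The body-frame components of $\dot{\mathbf x}$ are denoted by $u_1,u_2$.

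A *motion* is a solution of (1) on an interval $[0,T]$, with measurable steering angles and integrable $v$. Its *path* is the curve $(\mathbf x,\theta)$ without its timing. Its *wheel travel* is
$$L=\int_0^T|v|\,dt=r\int_0^T|\dot\varphi|\,dt. \tag{2}$$
The substitution
$$(v,\delta_f,\delta_r)\mapsto(-v,\delta_f+\pi,\delta_r+\pi) \tag{3}$$
preserves (1) and (2). Hence $v\ge0$ may be assumed when minimizing $L$.

*Remark 1:* The dynamic model of [1] has an invertible input matrix [1, Property 5]. In the absence of torque limits, it can follow every smooth motion of (1) and can steer at standstill. The optimal motions below are smooth, and (2) does not depend on timing. The minimum wheel travel is therefore the same for the dynamic model between states of rest.

### B. A Family of Steering Laws

Let $\mathbb D$ be the open unit disc. For $\mathbf p=k\,\mathbf e(\alpha)\in\mathbb D$, with $k=\|\mathbf p\|$, define the body-frame components
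$$p_1=\mathbf p^{\mathrm T}\mathbf e(\theta),\qquad p_2=\mathbf p^{\mathrm T}\mathbf e(\theta+\pi/2),$$
and the quantities
$$
k'=\sqrt{1-k^2},\qquad n=1-p_2^2,\qquad h(\mathbf p,\theta)=\frac{k'}{\sqrt n},\qquad \mu=hp_2. \tag{4}
$$
Then $k'\le h\le1$ and $|\mu|\le k<1$. The steering law associated with $\mathbf p$ is
$$
\mathbf e(\delta_f^{\mathbf p})=\frac{(p_1,\;p_2+h)^{\mathrm T}}{1+\mu},\qquad
\mathbf e(\delta_r^{\mathbf p})=\frac{(p_1,\;p_2-h)^{\mathrm T}}{1-\mu}. \tag{5}
$$
It depends on the state only through $\theta$, and does so analytically. Throughout, $\nabla$ denotes the gradient with respect to $\mathbf p$.

**Property 1.** The right-hand sides of (5) are unit vectors, and every motion satisfies
$$
\mathbf p^{\mathrm T}\dot{\mathbf x}+h\dot\theta
=\frac v2\Big[(1+\mu)\cos(\delta_f-\delta_f^{\mathbf p})+(1-\mu)\cos(\delta_r-\delta_r^{\mathbf p})\Big]. \tag{6}
$$

*Proof:* The relation $h^2n=k'^2$ can be written as
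$$k^2+h^2=1+\mu^2. \tag{7}$$
Hence $p_1^2+(p_2\pm h)^2=(1\pm\mu)^2$. By (1), the left-hand side of (6) equals
$$\frac v2\big[p_1\cos\delta_f+(p_2+h)\sin\delta_f+p_1\cos\delta_r+(p_2-h)\sin\delta_r\big].$$
Substituting (5) gives (6). ∎

**Property 2.** Under the steering law (5),
$$
\dot\theta=vw,\qquad w=\frac{hn}{1-\mu^2}\in(0,1],\qquad \dot{\mathbf x}=-\nabla h\;\dot\theta. \tag{8}
$$

*Proof:* Put $g=p_1^2/n$, so that $h^2=1-g$. Inserting (5) into (1) gives
$$(u_1,u_2,\dot\theta)=\frac{v}{1-\mu^2}\,(p_1,\;p_2g,\;hn).$$
The body-frame components of $-\nabla h=\nabla g/(2h)$ are $(p_1,\,p_2g)/(hn)$. This proves both equations. The bound $w\le1$ follows from (1). ∎

For an interval $\Theta=[\theta_0,\theta_1]$ of length $\Delta>0$, define
$$
\Phi(\mathbf p)=\int_\Theta h(\mathbf p,\theta)\,d\theta
=k'\big[F(\theta_1-\alpha,k)-F(\theta_0-\alpha,k)\big]. \tag{9}
$$
Here $F(\cdot,k)$ and $E(\cdot,k)$ denote the incomplete elliptic integrals of the first and second kind with modulus $k$. The complete integrals are $K(k)$ and $E(k)$.

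**Property 3.** The Hessian of $\Phi$ is negative definite on $\mathbb D$, and $k'\Delta\le\Phi\le\Delta$. Moreover, $\Phi$ extends continuously by zero to the unit circle.

*Proof:* In the coordinates $(p_1,p_2)$,
$$
\nabla^2g=\begin{bmatrix}2/n&4p_1p_2/n^2\\ 4p_1p_2/n^2&2p_1^2/n^2+8p_1^2p_2^2/n^3\end{bmatrix},
\qquad \det\nabla^2g=\frac{4p_1^2}{n^3}.
$$
Therefore
$$-\nabla^2h=\frac{\nabla^2g}{2h}+\frac{\nabla g\,\nabla g^{\mathrm T}}{4h^3}$$
is positive semidefinite, and is positive definite when $p_1\ne0$. If $\mathbf p\ne\mathbf 0$, then $p_1$ vanishes at only finitely many headings in $\Theta$. If $\mathbf p=\mathbf 0$, then $-\nabla^2h=\mathbf e(\theta)\mathbf e(\theta)^{\mathrm T}$ in the fixed frame. In both cases the integral over $\Theta$ is positive definite.

The bounds follow from $k'\le h\le1$. As $\mathbf p$ tends to a point of the unit circle, $h\to0$ at all but finitely many headings in $\Theta$. Dominated convergence gives $\Phi\to0$. ∎

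**Property 4.** The steering angles (5) satisfy
$$
\frac{d\delta_f^{\mathbf p}}{d\theta}=\frac{h^2}{1+\mu}-1,\qquad
\frac{d\delta_r^{\mathbf p}}{d\theta}=\frac{h^2}{1-\mu}-1. \tag{10}
$$
For $v=1$, both steering rates are at most $k/(1-k)$ in magnitude. One of them attains this value wherever $p_1=0$.

*Proof:* The derivatives of $p_1,p_2,h$ with respect to $\theta$ are $p_2,\,-p_1,\,-\mu p_1/n$. Differentiating the argument of $(p_1,p_2+h)$ and using (7) gives
$$
(1+\mu)^2\frac{d\delta_f^{\mathbf p}}{d\theta}=-k^2-\mu(1-h^2)-\mu=h^2(1+\mu)-(1+\mu)^2 .
$$
Changing the signs of $h$ and $\mu$ gives the rear formula. Since $1-k\le h^2/(1\pm\mu)\le1/(1-k)$ and $w\le1$, the bound follows. At $p_1=0$ one has $h=w=1$ and $|\mu|=k$. ∎

## III. Optimal Synthesis Based on Concave Maximization

### A. Control Problem Formulation

**Problem 1.** Given a displacement $\mathbf d\in\mathbb R^2$ of length $D$ and headings $\theta_0<\theta_1$, minimize (2) over all motions with
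$$\mathbf x(0)=\mathbf 0,\quad \mathbf x(T)=\mathbf d,\quad \theta(0)=\theta_0,\quad\theta(T)=\theta_1 .$$
The optimal value is denoted by $L^*$.

The heading of a competing motion need not be monotone or remain in $\Theta$. The case $\theta_1<\theta_0$ is obtained by running motions backwards.

If $\theta_1=\theta_0$, straight translation is the unique optimal path and $L^*=D$. Indeed, $\|\dot{\mathbf x}\|\le|v|$, and equality forces $\dot\theta=0$.

### B. Optimality Analysis

**Proposition 1 (Optimal synthesis).** The strictly concave function
$$G(\mathbf p)=\mathbf p^{\mathrm T}\mathbf d+\Phi(\mathbf p)$$
has a unique maximizer $\mathbf p^*\in\mathbb D$, and
$$L^*=G(\mathbf p^*),\qquad \sqrt{D^2+\Delta^2}\le L^*\le D+\Delta. \tag{11}$$
Problem 1 has exactly one optimal path, generated by (5) with $\mathbf p=\mathbf p^*$. Every admissible motion, written with $v\ge0$, satisfies
$$
L-L^*=\int_0^T v\left[(1+\mu)\sin^2\frac{\delta_f-\delta_f^{\mathbf p^*}}2+(1-\mu)\sin^2\frac{\delta_r-\delta_r^{\mathbf p^*}}2\right]dt, \tag{12}
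$$
where (4) and (5) are evaluated at $(\mathbf p^*,\theta(t))$.

*Proof:* By Property 3, $G$ is continuous on the closed disc and is at most $D$ on its boundary. At $\mathbf p=\mathbf d/\sqrt{D^2+\Delta^2}$, the bound $\Phi\ge k'\Delta$ gives $G\ge\sqrt{D^2+\Delta^2}>D$. The maximum is therefore interior, and the maximizer is unique by strict concavity. Also, $G\le D+\Delta$ everywhere.

Apply (5) with $\mathbf p=\mathbf p^*$ and $v=1$. By Property 2, the heading reaches $\theta_1$ in finite time. The displacement is then $-\nabla\Phi(\mathbf p^*)$, which equals $\mathbf d$ because $\nabla G(\mathbf p^*)=\mathbf 0$. This motion is thus admissible.

For any admissible motion, the left-hand side of (6) is the time derivative of
$$\mathbf p^{*\mathrm T}\mathbf x+\int_{\theta_0}^{\theta}h(\mathbf p^*,\sigma)\,d\sigma ,$$
so its integral is $G(\mathbf p^*)$. Subtracting this from $L=\int v\,dt$ gives (12), with $G(\mathbf p^*)$ in place of $L^*$. The integrand is nonnegative and vanishes for the motion just constructed. Hence $L^*=G(\mathbf p^*)$.

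Since $1\pm\mu>0$, every optimal motion obeys (5) almost everywhere on $\{v>0\}$. By (8), its heading is nondecreasing and
$$\mathbf x(t)=-\int_{\theta_0}^{\theta(t)}\nabla h(\mathbf p^*,\sigma)\,d\sigma .$$
This determines the path. ∎

Conversely, every arc generated by (5), for any $\mathbf p\in\mathbb D$ and $v>0$, is optimal for its own displacement and heading change, however long it is. Its displacement is $-\nabla\Phi(\mathbf p)$, so $\mathbf p$ is the critical point of the corresponding function $G$.

**Corollary 1 (Headings modulo $2\pi$).** Let the final heading be prescribed modulo $2\pi$. If it is not opposite to the initial heading, the optimal path is unique and turns through the smaller angle. If it is opposite, there are exactly two optimal paths, one turning each way.

*Proof:* Since $h$ is even in $\mathbf p$, time reversal shows that (11) also holds for negative turns, with $\Theta$ the interval between the two headings. The function $h$ is positive and $\pi$-periodic in $\theta$. Its integral is therefore the same over all intervals of length $\pi$, strictly smaller over shorter intervals, and strictly larger over longer ones. The maxima of $G$ are ordered in the same way. For equal headings, (11) shows that any full turn costs more than $D$. ∎

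**Corollary 2 (Shape of the optimal path).** Let $\mathbf d\ne\mathbf 0$, $\mathbf p^*=k\,\mathbf e(\alpha)$, $\phi=\theta-\alpha$ and $n=1-k^2\sin^2\phi$. Up to additive constants, the coordinates of the robot centre along and across $\mathbf p^*$ are
$$
\xi=\frac{F(\phi,k)-E(\phi,k)}{kk'}+\frac{k\sin\phi\cos\phi}{k'\sqrt n},\qquad
\zeta=\frac{k'}{k\sqrt n}. \tag{13}
$$
The centre stays at distance less than one, that is, less than $\ell$, from the segment joining its endpoints. For a half-turn, regardless of the direction of $\mathbf d$,
$$D=\frac{2\,[K(k)-E(k)]}{kk'},\qquad L^*=kD+2k'K(k). \tag{14}$$

*Proof:* Since $\nabla\Phi(\mathbf 0)=\mathbf 0$, one has $k>0$. In polar coordinates, (8) gives
$$
\frac{d\xi}{d\phi}=-\frac{\partial h}{\partial k}=\frac{k\cos^2\phi}{k'n^{3/2}},\qquad
\frac{d\zeta}{d\phi}=-\frac1k\frac{\partial h}{\partial\alpha}=\frac1k\frac{\partial h}{\partial\phi}.
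$$
These are the derivatives of (13). The coordinate $\xi$ is increasing, and $\zeta$ stays in an interval of length $(1-k')/k<1$. Comparing each point of the path with the point of the segment having the same $\xi$ proves the distance bound.

For $\Delta=\pi$, $\Phi=2k'K(k)$ is radial, so $\mathbf p^*$ points along $\mathbf d$. Then (11) and (13) give (14). ∎

*Remark 2:* Both $\cos\delta_f^{\mathbf p}$ and $\cos\delta_r^{\mathbf p}$ have the sign of $p_1$. The optimal path is therefore feasible with a steering range of only $[-\pi/2,\pi/2]$, by stopping and applying (3) whenever $p_1$ changes sign. At these headings $\delta_f^{\mathbf p}=-\delta_r^{\mathbf p}=\pi/2$, so the robot momentarily turns in place. The regularized inverse kinematics of [1] excludes this configuration. The references (5) and (10) should thus be used directly.

### C. Steering-Rate Limits and Long Displacements

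For $\Omega>0$, let $T^*_\Omega$ be the infimum of $T$ under the boundary conditions of Problem 1 and the constraints
$$|v|\le1,\qquad|\dot\delta_f|\le\Omega,\qquad|\dot\delta_r|\le\Omega .$$
The steering angles are now Lipschitz functions of time. Their range is unrestricted and their initial and final values are free. Since $T\ge L$, Proposition 1 and Property 4 give
$$T^*_\Omega\ge L^*,\qquad\text{with equality if }\ \|\mathbf p^*\|\le\frac{\Omega}{1+\Omega}. \tag{15}$$
This sufficient condition fails for large $D$. Nevertheless, the rate limit does not change the leading cost of a turn.

**Proposition 2 (Cost of a turn over a long distance).** Fix $\Theta$ and $\Omega>0$, and let $\mathbf d=D\,\mathbf e(0)$ with $D\to\infty$. Let $N$ be the number of zeros of $\cos\theta$ in $\Theta$, a zero at an endpoint being counted as $1/2$.

1. If $N=0$, then $T^*_\Omega=L^*$ for all sufficiently large $D$, and
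$$L^*-D\sim\frac{S^2}{2D},\qquad S=\int_\Theta\frac{d\theta}{|\cos\theta|}.$$
2. If $N>0$, then
$$L^*-D\;\sim\;T^*_\Omega-D\;\sim\;\frac{2N^2(\ln D)^2}{D}.$$

*Proof:* Suppose first that $N=0$. The inequalities $L^*>D$ and $\Phi\le\Delta$ give $\mathbf p^{*\mathrm T}\mathbf e(0)>1-\Delta/D$. Hence $\mathbf p^*\to\mathbf e(0)$. As $\mathbf p\to\mathbf e(0)$, the ratio $h/k'$ tends to $1/|\cos\theta|$ uniformly on $\Theta$, so $\Phi=k'(S+o(1))$. The Cauchy–Schwarz inequality yields
$$L^*\le kD+k'(S+o(1))\le\sqrt{D^2+S^2+o(1)}.$$
Evaluating $G$ at $\mathbf d/\sqrt{D^2+S^2}$ gives the matching bound
$$L^*\ge\frac{D^2+S^2+o(1)}{\sqrt{D^2+S^2}}.$$
Along the optimal path, $h$, $\mu$ and $w$ tend to zero uniformly. By (10), so do the steering rates at $v=1$. This proves the first statement.

Now let $N>0$ and put $\varepsilon=2N\ln D/D$. The claimed excess is $\varepsilon^2D/2$, and $\varepsilon=o(\varepsilon^2D)$. By (15), it suffices to bound $L^*$ from below and $T^*_\Omega$ from above.

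*Lower bound.* Take $\mathbf p=\sqrt{1-\varepsilon^2}\,\mathbf e(0)$. At distance $\sigma$ from a zero of $\cos\theta$,
$$h=\frac{\varepsilon}{\sqrt{\cos^2\theta+\varepsilon^2\sin^2\theta}}\ge\frac{\varepsilon}{\sqrt{\sigma^2+\varepsilon^2}}.$$
The interval $\Theta$ contains $2N$ nonoverlapping one-sided neighbourhoods of these zeros, of fixed length. Integrating over them gives
$$L^*\ge D\sqrt{1-\varepsilon^2}+2N\varepsilon\ln(1/\varepsilon)-O(\varepsilon)=D+(1+o(1))\frac{\varepsilon^2D}{2}.$$

*Upper bound.* With $v=1$, $\delta_f=\psi-\theta+\gamma$ and $\delta_r=\psi-\theta-\gamma$, system (1) becomes
$$\dot{\mathbf x}=\cos\gamma\;\mathbf e(\psi),\qquad\dot\theta=\cos(\theta-\psi)\sin\gamma .$$
Let $\mathcal Z$ be the set of headings within $\varepsilon$ of a zero of $\cos\theta$. Choose $\psi=2\varepsilon$ on $\mathcal Z$, $\psi=0$ elsewhere, and $\gamma=\varepsilon\operatorname{sgn}\cos(\theta-\psi)$.

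On $\mathcal Z$ one has $\dot\theta\ge\sin^2\varepsilon$. The time spent there is $O(1/\varepsilon)$, and the resulting lateral displacement is $O(1)$. Outside $\mathcal Z$ there is no lateral displacement, and $\dot\theta=|\cos\theta|\sin\varepsilon$. The turn is therefore completed at time
$$T_1=\frac{2N\ln(1/\varepsilon)+O(1)}{\varepsilon}=D-\frac{2N\ln\ln D+O(1)}{\varepsilon},$$
which is at most $D-1/\varepsilon$ for large $D$. The remaining distance $R$ along $\mathbf e(0)$ satisfies
$$1/\varepsilon\le R\le D-T_1\cos\varepsilon+O(\varepsilon).$$
Finish with a straight translation to the goal. Its direction is $\psi=O(\varepsilon)$ and its length is $R+O(\varepsilon)$.

Along each piece, the steering rates are at most $\varepsilon\le\Omega$. There are boundedly many junctions, and at each the steering angles jump by $O(\varepsilon)$. Performing these changes at standstill takes total time $O(\varepsilon)$. Consequently,
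$$T^*_\Omega\le D+T_1(1-\cos\varepsilon)+O(\varepsilon)\le D+\frac{\varepsilon^2D}{2}+O(\varepsilon).\qquad∎$$

### D. Four Independent Wheels Without Slip

Suppose now that every wheel has its own speed and steering angle, rolls without slip, and is steered instantaneously. With $\omega=\dot\theta$, the four wheel velocities are $(u_1\pm b\omega,\;u_2\pm a\omega)$. The only constraint is the wheel-speed limit
$$\nu=\sqrt{(|u_1|+b|\omega|)^2+(|u_2|+a|\omega|)^2}\le1. \tag{16}$$
Let $T_0^*$ be the minimum time under (16) and the boundary conditions of Problem 1.

Four *modes* are distinguished: Ackermann steering ($u_2=0$), lateral steering ($u_1=0$), turning in place ($u_1=u_2=0$), and straight translation ($\omega=0$). The curvature may vary along an arc of either steering mode.

For $\|\mathbf p\|\le1$, define $h_0(\mathbf p,\theta)=bc+as$, where
$$
(c,s)=\begin{cases}
\big(|p_1|,\sqrt{1-p_1^2}\big),&|p_1|>b/\rho,\\
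\big(\sqrt{1-p_2^2},|p_2|\big),&|p_2|>a/\rho,\\
(b/\rho,\;a/\rho),&\text{otherwise.}
\end{cases} \tag{17}
$$
The first two cases exclude each other. For $|p_1|,|p_2|<1$, let $\mathbf z(\mathbf p,\theta)$ be the vector with body-frame components
$$
z_1=\operatorname{sgn}(p_1)\left(\frac{a|p_1|}{\sqrt{1-p_1^2}}-b\right)_{\!+},\qquad
z_2=\operatorname{sgn}(p_2)\left(\frac{b|p_2|}{\sqrt{1-p_2^2}}-a\right)_{\!+},
$$
where $(\cdot)_+$ is the positive part. Direct integration gives
$$h_0=\rho-\int_0^{p_1}z_1(\sigma)\,d\sigma-\int_0^{p_2}z_2(\sigma)\,d\sigma . \tag{18}$$
This extends $h_0$ to a continuous concave function on the square $|p_1|,|p_2|\le1$. Inside the square it is $C^1$, with $\nabla h_0=-\mathbf z$.

**Property 5.** For $\|\mathbf p\|\le1$,
$$\nu\ge\mathbf p^{\mathrm T}\dot{\mathbf x}+h_0\,\omega .$$
Equality holds if $\omega\ge0$ and $\dot{\mathbf x}=\omega\mathbf z$. For $\|\mathbf p\|<1$, it holds only in that case.

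*Proof:* The unit vector $(c,s)$ satisfies $c\ge|p_1|$ and $s\ge|p_2|$. Hence
$$\nu\ge c(|u_1|+b|\omega|)+s(|u_2|+a|\omega|)\ge p_1u_1+p_2u_2+h_0\omega .$$
Since $h_0>0$, equality is equivalent to the conditions
$$\omega\ge0,\qquad c|u_1|=p_1u_1,\qquad s|u_2|=p_2u_2,\qquad s(|u_1|+b\omega)=c(|u_2|+a\omega).$$
In each case of (17), these hold for $u_i=\omega z_i$ with $\omega\ge0$.

Conversely, let $\|\mathbf p\|<1$. In the first case $s>|p_2|$, so $u_2=0$, and the other conditions give $u_1=\omega z_1$. The second case is symmetric. In the third case, at least one of $c>|p_1|$ and $s>|p_2|$ holds. One velocity component then vanishes, and the last condition forces the other to vanish. ∎

**Proposition 3 (Minimum time without slip).** One has
$$T_0^*=\max_{\|\mathbf p\|\le1}G_0(\mathbf p),\qquad G_0(\mathbf p)=\mathbf p^{\mathrm T}\mathbf d+\int_\Theta h_0(\mathbf p,\theta)\,d\theta. \tag{19}$$
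If $\bar{\mathbf p}$ is a maximizer, an optimal path consists of the turn $d\mathbf x/d\theta=\mathbf z(\bar{\mathbf p},\theta)$, followed by at most one straight translation. For $\Delta\le\pi$, it has at most five arcs, each in one of the four modes. For $\Delta\ge\pi/2$, it is the only optimal path, it contains no straight translation, and $u_1u_2=0$ throughout.

*Proof:* Integrating Property 5 gives $T\ge G_0(\mathbf p)$ for every admissible motion and every $\|\mathbf p\|\le1$.

Suppose that $\|\bar{\mathbf p}\|=1$ and that $\bar{\mathbf p}$ is parallel to a body axis at some $\bar\theta\in\Theta$. For $0<k<1$,
$$\frac{d}{dk}G_0(k\bar{\mathbf p})=\bar{\mathbf p}^{\mathrm T}\mathbf d-\int_\Theta\bar{\mathbf p}^{\mathrm T}\mathbf z(k\bar{\mathbf p},\theta)\,d\theta .$$
The integrand is nonnegative and nondecreasing in $k$. Near $\bar\theta$, its limit as $k\to1$ is asymptotic to $a/|\theta-\bar\theta|$ or $b/|\theta-\bar\theta|$. By monotone convergence, the derivative tends to $-\infty$, which contradicts maximality.

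Thus $|\bar p_1|,|\bar p_2|<1$ on all of $\Theta$, and $G_0$ is $C^1$ near $\bar{\mathbf p}$ by (18). The first-order condition on the disc is
$$\mathbf d-\int_\Theta\mathbf z(\bar{\mathbf p},\theta)\,d\theta=\lambda\bar{\mathbf p},\qquad\lambda\ge0,\qquad\lambda(1-\|\bar{\mathbf p}\|)=0.$$
The stated turn, followed by the translation $\lambda\bar{\mathbf p}$, therefore reaches the goal. By Property 5, when run at $\nu=1$ it takes time
$$\bar{\mathbf p}^{\mathrm T}(\mathbf d-\lambda\bar{\mathbf p})+\int_\Theta h_0\,d\theta+\lambda=G_0(\bar{\mathbf p}).$$
This proves (19).

The three cases of (17) give Ackermann steering, lateral steering and turning in place, respectively. The mode changes only where $|\bar p_1|=b/\rho$ or $|\bar p_2|=a/\rho$. For $\Delta\le\pi$, each equation has at most two solutions inside $\Theta$, giving at most five arcs. If $\lambda>0$, then $\|\bar{\mathbf p}\|=1$ and the two equations coincide. There are then at most three turning arcs and one translation.

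Finally, if $\Delta\ge\pi/2$, every unit vector is parallel to a body axis at some heading in $\Theta$. Hence $\|\bar{\mathbf p}\|<1$ and $\lambda=0$. Every optimal motion must give equality in Property 5 almost everywhere, which determines its path. ∎

The function $h_0$ is also positive, even in $\mathbf p$ and $\pi$-periodic in $\theta$. As in Corollary 1, a turn of at most $\pi$ is optimal when the heading is prescribed modulo $2\pi$. Five arcs thus suffice between any two poses. In particular, the three modes used in [13], together with turning in place, lose no time when curvature is unrestricted and switching is free.

**Corollary 3 (Cost of the symmetric model).** Under instantaneous steering and the same wheel-speed limit, the minimum times of the two models satisfy
$$L^*\le\frac{\rho}{a}\,T_0^*,$$
with equality for a turn in place.

*Proof:* The minimum time of (1) under $|v|\le1$ is $L^*$. Put $\kappa=a/\rho<1$. Since $\ell=1$, one also has $\kappa=\rho$ and $a+b^2/a=1$.

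For $\mathbf p\in\mathbb D$, the vector $\kappa\mathbf p$ never falls in the second case of (17). In the third case, $h_0(\kappa\mathbf p,\theta)=\kappa\ge\kappa h(\mathbf p,\theta)$. In the first case $c\ge(b/a)s$, so
$$h_0(\kappa\mathbf p,\theta)\ge\Big(a+\frac{b^2}{a}\Big)s=\sqrt{1-\kappa^2p_1^2}\ge\sqrt{1-p_1^2/n}=h(\mathbf p,\theta).$$
Therefore $T_0^*\ge G_0(\kappa\mathbf p^*)\ge\kappa G(\mathbf p^*)=\kappa L^*$. For $\mathbf d=\mathbf 0$, (11), (18) and (19) give $L^*=\Delta$ and $T_0^*=\rho\Delta=\kappa\Delta$. ∎

*Remark 3:* Model (1) is not a restriction of (16). Two wheels of one axle with equal speeds and parallel directions can both roll without slip only if $\dot\theta=0$. Indeed, (19) gives $T_0^*\ge D+\min(a,b)\,\Delta$, whereas $L^*-D\to0$ by Proposition 2. The vanishing cost of a turn in (1) thus relies on the slip implicit in that model.

## IV. Numerical Illustration

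### A. Platform Parameters

The robot of [1] has $a=b=0.1125$ m, a wheel-speed limit of $0.13$ m/s and a steering-rate design limit of $\pi/2$ rad/s. Hence $\ell=0.225$ m and $\Omega\approx2.72$. The condition in (15) becomes $k\le0.731$, and the factor in Corollary 3 is $\sqrt2$.

### B. Results and Discussion

Table I evaluates (14). The baseline turns in place and then translates, with wheel travel $D+\pi\ell$. The last column is the peak steering rate of the optimal path at full wheel speed, from Property 4.

**Table I.** Half-turn combined with a displacement $D$.

| $k$ | $D$ (m) | $L^*$ (m) | Baseline (m) | Saving | Peak rate (rad/s) |
|---|---|---|---|---|---|
| $\sin30^\circ$ | 0.227 | 0.770 | 0.934 | 17% | 0.58 |
| $\sin45^\circ$ | 0.453 | 0.910 | 1.160 | 22% | 1.39 |
| $\sin60^\circ$ | 0.983 | 1.336 | 1.689 | 21% | 3.73 |
| $\sin75^\circ$ | 3.045 | 3.264 | 3.752 | 13% | 16.4 |

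The first two motions respect the steering-rate limit, so they are also time-optimal in the sense of Section III-C. The last two must be slowed near the headings where $p_1=0$, which leaves their wheel travel unchanged. In every case the centre stays within $0.225$ m of the straight segment.

## V. Conclusion

For the symmetric four-wheel model in the obstacle-free plane, the minimum wheel travel and all optimal paths were obtained from one concave maximization in two variables. A fixed turn over a long distance has an extra cost of order $1/D$, rising to $(\ln D)^2/D$ when it includes a sideways heading. The same method gave the minimum time of the slip-free robot with instantaneous steering, and a sharp comparison of the two models.

Obstacles, torque limits and steering ranges narrower than $\pm\pi/2$ were not treated. When the steering-rate limit is active, the minimum time was determined only asymptotically.
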